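\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\begin{document}

\title{Weights of the Dirac peaks in the tail of the density of states on a random lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider diffusion on a random graph of fixed mean connectivity $q>1$. The tail of the Laplacian density of states is a sequence of peaks, the $k$th being due to sites of connectivity $k$, and Fortin asked whether these are Dirac peaks. We find how much Dirac weight they contain as $k\to\infty$. The total is asymptotic to $w_k=e^{-q}(q\rho)^k/k!$, where $\rho$ is the fraction of sites in finite clusters. The heaviest single Dirac peak has weight $w_k\exp(-k^{\theta_k})$, and the Dirac peaks of the percolating cluster have total weight $w_k^2\exp(-k^{\theta'_k})$. We do not find the exponents exactly. Up to $o(1)$, we place them between two explicit constants in $(0,1)$, which both tend to $1$ at the percolation threshold and are both of order $1/q$ for large $q$. The upper bounds on the weights come from an arithmetic anti-concentration inequality for sums of Green functions of random trees.
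\end{abstract}

A particle diffusing on a sparse random graph relaxes through the eigenmodes of the Laplacian. This is one of the simplest models of relaxation in a disordered geometry \cite{BR}. Because the disorder is discrete, a positive fraction of the modes can have exactly the same rate, and the density of states then contains a Dirac peak, or \emph{atom}. Every finite tree produces atoms, since it occurs as an isolated cluster a number of times proportional to the volume. The percolating cluster has atoms too, since two identical branches hanging from one site carry antisymmetric modes, as Kirkpatrick and Eggarter noticed for lattice percolation \cite{KE}.

Biroli and Monasson \cite{BM} observed regularly spaced peaks in the tails of the spectrum and traced them to sites of unusual connectivity. Their single defect approximation represents each peak by one atom, and they expected further iterations to reveal a finer structure. Dean's approximation \cite{Dean} gives rounded peaks. Fortin \cite{Fortin} obtained from replica saddle points a density that diverges periodically, and left open whether the true peaks are Dirac peaks or power-law singularities. The atoms of the finite clusters were generated recursively in \cite{BAHZ}. Aspelmeier and Zippelius \cite{AZ} separated off the percolating cluster, and argued that it has atoms at the poles of the Green functions of finite branches.

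Rigorous results on the tails of this Laplacian concern the bottom of the spectrum \cite{KKM,HMT}. More is known about atoms for the adjacency matrix. Their positions \cite{Salez1} and the weight at zero \cite{BLS} have been found, and Salez \cite{Salez2} expressed every weight through the geometry of the support of the eigenspace. That expression is not explicit away from zero, because infinitely many trees share each eigenvalue. We know of no earlier asymptotic estimate of the weights in the tail. Our aim is to give such estimates, and the main task is to bound the number of exact coincidences between eigenvalues of different trees.

Each pair of $N$ sites is joined independently with probability $q/N$, and $q>1$ is fixed. The Laplacian is $(L\psi)(v)=\sum_{u\sim v}(\psi(v)-\psi(u))$. We write $E$ for its eigenvalues, so that $E=q\lambda$ in the notation of \cite{Fortin}. Let $T$ be the Galton--Watson tree with root $o$ and Poisson$(q)$ offspring. The Laplacian of a locally finite graph is essentially self-adjoint \cite{Woj}, so each site $v$ of $T$ has a spectral measure $\sigma_v$. As $N\to\infty$ the eigenvalue distribution converges \cite{BL} to
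\[
\nu=\EE\,\sigma_o=\nu_{\rm f}+\nu_\infty,\qquad
\nu_{\rm f}=\EE[\sigma_o;|T|<\infty],\quad \nu_\infty=\EE[\sigma_o;|T|=\infty].
\]
The two terms come from the finite clusters and from the percolating cluster. The first is purely atomic. We shall use the mass transport principle \cite{AL}, which states that $\EE\sum_vF(T,o,v)=\EE\sum_vF(T,v,o)$ for every nonnegative measurable $F$ invariant under isomorphisms.

Put
\[
\rho=\PP(|T|<\infty),\qquad \mu=q\rho<1,\qquad \eta=qe^{-q}=\mu e^{-\mu}<1/e .
\]
The $k$th peak lies in the interval $I_k=[k+\frac12,k+\frac32)$. We compare its atoms with
\[
p_k=e^{-q}\frac{q^k}{k!},\qquad w_k=p_k\rho^k .
\]
Here $p_k$ is the weight of the peak according to \cite{BM}, and it agrees with the envelope of \cite{Fortin} up to a power of $k$. Let $\alpha=2.955\ldots$ be Otter's constant, so that there are $O(\alpha^n)$ rooted trees with at most $n$ sites, up to isomorphism \cite{Otter}. Define
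\begin{equation}\label{exponents}
\omega=\frac{2\eta^2}{1-\mu+2\eta^2},\qquad
\beta=\frac{\log2}{\log(2/\omega^2)},\qquad
\gamma=\frac{\log\alpha}{\log(\alpha/e\eta)} .
\end{equation}
Both $\beta$ and $\gamma$ lie in $(0,1)$ and tend to $1$ as $q\downarrow1$. As $q\to\infty$ we have $\beta\sim(\log2)/4q$ and $\gamma\sim(\log\alpha)/q$.

\begin{theorem}
Fix $q>1$, $0<b<\beta$ and $b'>\gamma$. The following hold as $k\to\infty$.

{\rm(a)} The total weight of the atoms in the $k$th peak is
\[
\sum_{E\in I_k}\nu(\{E\})=(1+o(1))\,w_k .
\]

{\rm(b)} The heaviest of them satisfies
\[
w_k\,e^{-k^{b'}}\le\max_{E\in I_k}\nu(\{E\})\le w_k\,e^{-k^{b}} .
\]

{\rm(c)} On the percolating cluster,
\[
w_k^2\,e^{-k^{b'}}\le\max_{E\in I_k}\nu_\infty(\{E\})\le\sum_{E\in I_k}\nu_\infty(\{E\})\le w_k^2\,e^{-k^{b}} .
\]

{\rm(d)} At the integer point, where the formula of \cite{Fortin} diverges, $\nu(\{k+1\})=(1+o(1))\,p_ke^{-qk}$ and $\nu_\infty(\{k+1\})=0$.
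\end{theorem}

The main assertions are the upper bounds in (b) and (c). We first reduce the problem to a sum of about $k$ independent Green functions. We then show that this sum is very unlikely to take any prescribed value, and finally we treat the percolating cluster. Throughout, $k$ is large, and $c,C$ denote positive constants that do not depend on $k$ or $E$.

Let $\pi$ be the law of $T$ conditioned to be finite, regarded as a law on isomorphism classes. It is the Galton--Watson law with Poisson$(\mu)$ offspring. Its mean size is $1/(1-\mu)$, and
\begin{equation}\label{size}
\pi(|t|=n)=e^{-\mu n}\frac{(\mu n)^{n-1}}{n!}\le\frac{(e\eta)^n}{\mu}.
\end{equation}
For a rooted tree $t$, let $H_t$ be its Laplacian $L_t$ with $1$ added to the diagonal entry of the root. This is the restriction of $L$ to $t$ when $t$ hangs from another site. For finite $t$ put
\[
g_t(z)=(z-H_t)^{-1}_{oo}=Q_t(z)/P_t(z),
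\]
where $P_t,Q_t\in\mathbb Z[z]$ are the characteristic polynomials of $H_t$ and of $H_t$ with the root deleted. If $t_1,\dots,t_j$ are the subtrees of the children of the root, the Schur complement formula gives
\begin{equation}\label{rec}
\frac1{g_t(z)}=z-1-\sum_{i=1}^j\bigl(1+g_{t_i}(z)\bigr).
\end{equation}
In particular a leaf contributes $\ell(z)=z/(z-1)$ to the sum.

Call a finite tree $t$ \emph{light} if the diagonal entries of $H_t$ are at most $k/10$. Then $0\le H_t\le k/5$, and $0<g_t<1$ on $I_k$. Let $K$ be either $L_t$ or $H_t$, with $t$ finite. Call $K$ \emph{simple} if one site, the hub, has diagonal entry $k$ and all the others have entries at most $k/10$. Call $K$ \emph{crowded} if one site has entry at least $0.95k$ and another has entry greater than $k/10$.

\begin{lemma}\label{hub}
{\rm(i)} A simple $K$ has exactly one eigenvalue $E>k/5$, counted with multiplicity. It lies in $I_k$, and its normalized eigenvector has square at least $1/2$ at the hub. It satisfies
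\begin{equation}\label{secular}
E=k+\sum_{u\sim{\rm hub}}g_u(E),
\end{equation}
where $g_u$ is the Green function at $u$ of $K$ with the hub deleted.

{\rm(ii)} If $K$ has an eigenvalue in $I_k$, it is simple or crowded.

{\rm(iii)} $\EE\bigl[|T|;\ |T|<\infty,\ L_T\text{ or }H_T\text{ is crowded}\bigr]\le k^{-1.04k}$.
\end{lemma}

\begin{proof}
Suppose that one site has entry $j$ and the others have entries at most $k/10$. Deleting that site leaves a matrix with spectrum in $[0,k/5]$. By interlacing, $K$ has at most one eigenvalue above $k/5$. Such an eigenvalue is characterized by $E=j+\sum_ug_u(E)$, where the sum has $j$ or $j-1$ terms, each between $1/E$ and $1/(E-k/5)$.

If a solution lies in $I_k$, then $j\le E$, so the sum is less than $5/4$. Hence $j>E-5/4$, and the sum exceeds $3/4$. This forces $j=k$. Conversely, for $j=k$ the sum stays in $(3/4,5/4)$ on the closure of $I_k$, so there is a solution in $I_k$. The square of the eigenvector at the hub is $(1+\sum_u|g_u'(E)|)^{-1}=1-O(1/k)$. This proves (i).

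The adjacency matrix of a tree of maximal degree $\Delta$ has norm at most $2\sqrt\Delta$. An eigenvalue in $I_k$ therefore requires a diagonal entry at least $0.95k$, and (ii) follows.

For (iii), trees with more than $k^2$ sites contribute $O(e^{-ck^2})$ by \eqref{size}. For the others, two of the first $k^2$ independent Poisson offspring numbers in a breadth-first exploration must be at least $0.95k-1$ and $0.1k-1$. They contribute at most $k^{-1.05k}e^{O(k)}$.
\end{proof}

We call $E\in I_k$ \emph{admissible} if it is an algebraic integer whose conjugates all lie in $(0,2k]$. The eigenvalue in Lemma \ref{hub}(i) is admissible, because its conjugates are nonzero eigenvalues of the same integer matrix.

By \eqref{secular}, a heavy atom at $E$ would require many additive relations between the numbers $g_t(E)$. The trees around a typical hub have only $O(\log k)$ sites, and $E$ could be chosen to favour such relations. We exclude this with a determinant which is both a nonzero algebraic integer and very small. The principle is that of the determinant method in Diophantine analysis, as in \cite{BP}. Here the recursion \eqref{rec} supplies a Cauchy determinant.

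Let $t^{[J]}$ be the tree whose root carries the subtree $t$ and $J$ leaves. Put $\mathcal J=\{8,16,\dots,112\}$. For $\mathbf J=(J,J',J'')\in\mathcal J^3$, the \emph{join} $[t,t']_{\mathbf J}$ is the tree whose root carries $t^{[J]}$, $t'^{[J']}$ and $J''$ leaves. The \emph{span} of light trees $s_1,\dots,s_r$ is the set of numbers $\sum_am_ag_{s_a}(E)$ with integers $|m_a|\le k$.

\begin{lemma}\label{escape}
Fix $C_0$ and call a tree small if it has at most $n=C_0\log k$ sites. Let $k$ be large in terms of $C_0$, let $E$ be admissible, and let $M\le k$ be a multiple of $4$. Let $t_1,\dots,t_M$ be trees with distinct values $g_{t_i}(E)$, and likewise $t'_1,\dots,t'_M$. Assume that all the joins $[t_i,t'_j]_{\mathbf J}$ are small. Let $s_1,\dots,s_r$ be small trees, with $1\le r\le M/\log^4k$.

Then for some $\mathbf J$ there are at least $M^2/\log^4k$ pairs $(i,j)$ such that the Green function of $[t_i,t'_j]_{\mathbf J}$ at $E$ lies outside the span of $s_1,\dots,s_r$.
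\end{lemma}

\begin{proof}
Small trees are light. Their Green functions are therefore finite and nonzero at $E$, and so at every conjugate $z$ of $E$. By \eqref{rec}, the Green function of the join is
\[
G_{ij}=\frac1{y-u_i-v_j},
\]
where
\[
y=z-3-J''\ell,\qquad u_i=\frac1{z-2-g_{t_i}-J\ell},\qquad v_j=\frac1{z-2-g_{t'_j}-J'\ell}.
\]
Cauchy's formula reads
\begin{equation}\label{cauchy}
\det G=\pm\frac{\prod_{i<i'}(u_i-u_{i'})\prod_{j<j'}(v_j-v_{j'})}{\prod_{i,j}(y-u_i-v_j)},
\end{equation}
and shows that $\det G(E)\ne0$.

We first choose $\mathbf J$. The product of the conjugates of $E$ is at least $1$. If a fraction $f$ of them are at least $1/2$, then $(2k)^f2^{-(1-f)}\ge1$, that is, $f\ge\log2/\log4k$. At such a conjugate $|\ell|\ge1$, so any real number is at distance less than $4$ from at most one of the $14$ numbers $J\ell$. Thus at most one $J''$ gives $|y|<4$. For each $i$, at most one $J$ gives $|u_i|>1/4$, so at most three values of $J$ do so for more than $M/4$ indices $i$. The same holds for $J'$.

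Call a conjugate \emph{good} if $|y|\ge4$, if $|u_i|\le1/4$ for at least $3M/4$ rows, and if $|v_j|\le1/4$ for at least $3M/4$ columns. Every conjugate $z\ge1/2$ is good for at least a fraction $1-(1+3+3)/14=1/2$ of the triples. We may therefore fix $\mathbf J$ so that a fraction at least $f/2$ of all the conjugates are good.

Next we clear denominators. Let $h_i$ be the number of entries in row $i$ of $G(E)$ that lie outside the span, and put $h=\sum_ih_i$. Let $\Pi_i$ be the product of the numbers $P_{s_a}(E)$, $a\le r$, and of the denominators $P_t(E)$ of the $h_i$ corresponding joins. For a small tree $t$, all conjugates of $P_t(E)$ and $Q_t(E)$ have modulus at most $(2k)^n$. Hence $\Pi_i$ and each $\Pi_iG_{ij}(E)$ are algebraic integers whose conjugates have modulus at most $k^2(2k)^{n(r+h_i)}$. It follows that
\[
\zeta=\det G(E)\prod_i\Pi_i
\]
is a nonzero algebraic integer whose conjugates have modulus at most
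\[
U=M!\,k^{2M}(2k)^{n(rM+h)} .
\]

At a good conjugate we can do better. Select $3M/4$ rows and $3M/4$ columns as in the definition. By \eqref{cauchy}, every minor of order $M/2$ in this block has modulus at most $3^{-M^2/4}$. Take the Laplace expansion of $\det G$ along the selected rows. Each minor on those rows contains at least $M/2$ selected columns, and we expand it along $M/2$ of them. Expand the remaining determinants completely. This gives at most $M!$ terms, each a minor of order $M/2$ in the block multiplied by one entry from each other row. The corresponding conjugate of $\zeta$ is thus at most $3^{-M^2/4}U$ in modulus.

The norm of $\zeta$ is a nonzero integer, and so
\[
\frac f8M^2\log3\le\log U\le3M\log k+n(rM+h)\log2k .
\]
The left side is at least $cM^2/\log k$. If $h<M^2/\log^4k$, then the right side is $O(M^2/\log^2k)$, because $1\le r\le M/\log^4k$. This is a contradiction.
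\end{proof}

We now turn Lemma \ref{escape} into a bound on probabilities. The Littlewood--Offord argument \cite{Erdos}, which ignores the arithmetic, gives only $O(k^{-1/2})$ in the next statement.

\begin{proposition}\label{LO}
Fix $0<b<\beta$. Let $j\in\{k-1,k\}$, and let $t_1,\dots,t_j$ be independent with law $\pi$. For large $k$, uniformly in admissible $E$ and real $x$,
\[
\PP\Bigl(\text{all }t_i\text{ are light and }\sum_{i=1}^jg_{t_i}(E)=x\Bigr)\le e^{-k^b}.
\]
\end{proposition}

\begin{proof}
We first construct large families of trees with distinct values. Give a finite forest $F$ the weight $\mu\pi([F])$, where $[F]$ is the tree whose root carries $F$. These weights sum to $\mu$. If the tree $s$ does not occur in $F$, the Poisson law of the offspring gives
\begin{equation}\label{attach}
\pi([F\cup\{s\}])=\mu\pi([F])\,\pi(s).
\end{equation}
The empty forest has weight $\eta$, and a single leaf has weight $\eta^2$. Let the letter $1$ be a single leaf and the letter $0$ be the empty forest, each with weight $\eta^2$. The \emph{neutral} letters are all the other forests, together with a second copy of the empty forest of weight $\eta-\eta^2$. Their total weight is $\mu-2\eta^2$.

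Fix an integer $B\ge1$. A \emph{block} consists of at most $B$ neutral letters, each with at most $B$ sites, followed by a $0$ or a $1$. Weights multiply along words. As $B\to\infty$, the total weight $\omega_B$ of the blocks increases to the number $\omega$ of \eqref{exponents}. Choose $B$ so that $\beta_B=\log2/\log(2/\omega_B^2)>b$, and put
\[
m=\Bigl\lfloor\frac{\log k}{\log(2/\omega_B^2)}\Bigr\rfloor,\qquad M=2^m .
\]
Then $k^{\beta_B}/2\le M\le k$ and $\omega_B^{2m}\ge M/k$.

Given a word made of $m$ blocks, take a spine descending from the root with one site for each letter, and let each site carry the forest of its letter. Continue the spine by a path of $B+1$ sites. The resulting tree determines the sequence of forests. By \eqref{attach}, its probability is at least $c$ times the total weight of the words that produce it. It has $O(\log k)$ sites, and we choose $C_0$ so that all joins of two such trees are small.

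Fix the neutral letters and vary the $m$ binary ones. We obtain $M$ words of equal weight, and their trees have distinct Green functions at $E$. To see this, consider the first spine site where two of the words differ. There the extra leaf changes \eqref{rec} by $\ell(E)>1$, while the rest of the spine changes it by less than $1$. The steps of \eqref{rec} that lead back to the root are identical and injective. Thus $\pi$ dominates $c\,\omega_B^m$ times a mixture of uniform laws on families of $M$ trees with distinct values.

For two trees $t,t'$ of this kind we have $\pi([t,t']_{\mathbf J})\ge c\,\pi(t)\pi(t')$, and a join arises from at most two choices of $(t,t',\mathbf J)$. Put $R=\lfloor M/\log^4k\rfloor$ and apply Lemma \ref{escape} to each pair of families. For any small $s_1,\dots,s_r$ with $1\le r\le R$, we get
\begin{equation}\label{out}
\pi\bigl(t\text{ is small and }g_t(E)\text{ is outside their span}\bigr)\ge\frac{c\,\omega_B^{2m}}{\log^4k}\ge\frac{cR}k .
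\end{equation}

Now generate each $t_i$ by drawing two independent trees $t_i^+,t_i^-$ from $\pi$ and choosing between them with a fair coin. Before tossing the coins, examine the pairs in order. Keep a list of trees, which at first contains only the one-site tree. Select the pair $i$ if $t_i^-$ is the one-site tree, $t_i^+$ is small, and $g_{t_i^+}(E)$ is outside the span of the list. In that case add $t_i^+$ to the list. Stop after $R$ selections. By \eqref{out}, the number $Y$ of selections stochastically dominates $\min\{R,{\rm Bin}(j,cR/k)\}$.

The differences $g_{t_i^+}(E)-g_{t_i^-}(E)$ of the selected pairs have distinct subset sums. Otherwise they would satisfy a relation with coefficients $0,\pm1$, and the last tree involved would have its value in the span of the earlier list. So, given all the pairs and the coins of the unselected pairs, at most one outcome of the remaining $Y$ coins gives the sum $x$. The probability in question is at most
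\[
\EE\,2^{-Y}\le2^{-R}+(1-cR/2k)^j,
\]
which is less than $e^{-k^b}$ for large $k$ because $\beta_B>b$.
\end{proof}

Define
\[
A(E)=\PP\bigl(|T|<\infty\text{ and }E\text{ is an eigenvalue of }L_T\text{ or of }H_T\bigr).
\]
We claim that for every $0<b<\beta$ and large $k$,
\begin{equation}\label{A}
\sum_{E\in I_k}A(E)\le Ckw_k,\qquad\sup_{E\in I_k}A(E)\le w_ke^{-k^b}.
\end{equation}
By Lemma \ref{hub}, crowded matrices contribute at most $2k^{-1.04k}=o(w_ke^{-k})$ to either quantity. For simple matrices, work under $\pi$ and sum over the position $v$ of the hub. The expected number of positions is $1/(1-\mu)$. Condition on the tree without the descendants of $v$. The site $v$ must have $j=k-1$ children, or $j=k$ if it is the root and the matrix is $L_T$. This has probability $e^{-\mu}\mu^j/j!\le Ckw_k$, which gives the first bound. Its $j$ subtrees are independent with law $\pi$, and for given $E$ equation \eqref{secular} prescribes the sum of their Green functions. Proposition \ref{LO}, with a slightly larger $b$, gives the second bound.

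We come to the percolating cluster. An eigenfunction there need not have finite support, so it is not evident that finite branches control the atoms. The next proposition shows that they do. The classification of branches at a fixed energy and the use of mass transport follow Salez \cite{Salez2}. The resampling step is a form of the two-copy test of Aldous and Bandyopadhyay \cite{AB}.

\begin{proposition}\label{giant}
There is a constant $C$, depending only on $q>1$, such that $\nu_\infty(\{E\})\le CA(E)^2$ for all $E>1$.
\end{proposition}

\begin{proof}
For a rooted tree $t$, finite or not, consider the pairs $(\psi(o),y)\in\R^2$ such that $\psi$ is in the domain of $H_t$ and $(E-H_t)\psi=y\delta_o$. Since $H_t$ is symmetric, any two such pairs are proportional. If there is a nonzero pair, put $X(t)=\psi(o)/y\in\R\cup\{\infty\}$. Otherwise put $X(t)=\dagger$. This is a measurable function of the spectral measure of $H_t$ at the root. We have $X(t)=\infty$ exactly when some eigenfunction with eigenvalue $E$ is nonzero at the root.

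Cutting finitely many edges is a bounded perturbation, so we may restrict $\psi$ to the subtree of a child $u$. There it solves the same problem with $y=-\psi(o)$. Writing $X_u$ for the values of the children, we obtain three rules:
\begin{equation}\label{rules}
\begin{array}{ll}
X=0&\text{if some }X_u=\infty,\\
X=\dagger&\text{if no }X_u=\infty\text{ and some }X_u=\dagger,\\
1/X=E-1-\sum_u(1+X_u)&\text{if all }X_u\text{ are real}.
\end{array}
\end{equation}
For the first rule, extend the eigenfunction of the child by zero. If no $X_u$ is infinite, then $\psi(o)=0$ forces $\psi(u)=0$ for all children, hence $y=0$. A solution with $\psi(o)\ne0$ exists exactly when all $X_u$ are real, and then $\psi(u)=-X_u\psi(o)$. This gives the other two rules. Note that if the other children have real values, $X$ is an injective function of $X_u\in\R\cup\{\infty\}$.

Put
\[
a=q\,\PP(X(T)=\infty),\qquad a_0=q\,\PP(X(T)=\infty,\ |T|<\infty)\le qA(E).
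\]
We show that $\nu_\infty(\{E\})\le a^2$, and then that $a\le Ca_0$.

Let $S$ be the set of sites where some eigenfunction of $L_T$ with eigenvalue $E$ is nonzero. For an edge $uv$, the vectors $(\psi(u),\psi(v))$ of all these eigenfunctions are proportional, by the first remark of the proof. So the spectral projection restricted to a connected component of $S$ has rank one. Its norm is at most $1$, and hence $\sum_v\sigma_v(\{E\})\le1$ on each component.

The event that $T$ is infinite and $S=T$ has probability zero. Indeed, on this event let each $v$ send the mass $\sigma_v(\{E\})$ to every site; the mass sent is infinite and the mass received is at most $1$. Now let each $v\in S$ send $\sigma_v(\{E\})$ to every site outside $S$ that is adjacent to its component. Mass transport gives
\[
\nu_\infty(\{E\})\le\EE\bigl[\#\{u\sim o:u\in S\};\ o\notin S\bigr].
\]
Suppose that $o\notin S$ and that $\psi(u)\ne0$ for a child $u$ and an eigenfunction $\psi$. Restricting $\psi$ shows that $X_u=\infty$. The equation at $o$ shows that $\psi$ is nonzero at a second child. The number $Z$ of children with $X_u=\infty$ is Poisson$(a)$, and therefore $\nu_\infty(\{E\})\le\EE[Z;Z\ge2]\le a^2$.

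To bound $a$ we may assume $a>0$. Call a tree \emph{rigid} if its value lies in $\R\cup\{\infty\}$ and is an atom of the law of $X(T)$. Finite trees are rigid, as are trees with value $0$ or $\infty$. Put $a_1=q\,\PP(T\text{ is not rigid})$. If all the children are rigid, $X$ lies in a fixed countable set, so $T$ is almost surely rigid. If no child has value $\infty$ and some child is not rigid, then $T$ is almost surely not rigid, by \eqref{rules} and injectivity. With $q'=qe^{-a}$ and $\tau=q'e^{-a_1}$, this gives
\[
a_1=q'(1-e^{-a_1})=q'-\tau,\qquad\text{and hence}\qquad\tau e^{-\tau}=q'e^{-q'} .
\]

We claim that $\tau\le1$. If $a_1>0$, then $\tau<q'$ and the last equation implies the claim. Suppose that $a_1=0$, so that $\tau=q'$. Let $\varepsilon_n$ be the probability that $X(T)$ changes when all subtrees rooted at depth $n$ are resampled. Since $X(T)$ now has a discrete law, martingale convergence gives $\varepsilon_n\to0$. Also $\varepsilon_0>0$, because the trees with one and two sites have different values. The value of the root changes if exactly one child changes its value and no other child has value $\infty$. By Poisson thinning,
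\[
\varepsilon_{n+1}\ge q\varepsilon_ne^{-q\varepsilon_n}e^{-a}=q'\varepsilon_ne^{-q\varepsilon_n}.
\]
This is compatible with $\varepsilon_n\to0$ only if $q'\le1$, which proves the claim.

Thus $\tau=\tau(a)$, where $\tau(x)$ is the solution in $(0,1]$ of $\tau e^{-\tau}=q'e^{-q'}$ with $q'=qe^{-x}$. This function is continuous, and $\tau(0)=\mu$. It decreases in the range $q'<1$. In the range $q'>1$,
\[
\frac{d\tau}{dx}=\frac{\tau(q'-1)}{1-\tau}<1 .
\]
The last inequality says that $\tau<1/q'$, which follows from $q'-1/q'>2\log q'$. So $(\tau(x)-\mu)/x$ extends to a continuous function on $[0,q]$ that is everywhere less than $1$. Hence
\begin{equation}\label{up}
\tau\le\mu+(1-c)a
\end{equation}
for some $c>0$ depending only on $q$.

On the other hand, $\tau/q=e^{-a-a_1}$ is the probability that all the children are rigid with real values. Up to a null set, this event contains two disjoint events. The first is that $T$ is infinite and $X=\infty$, which has probability $(a-a_0)/q$. The second is that $T$ is finite and no child has value $\infty$, which has probability $\rho e^{-a_0}$. Therefore
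\[
\tau\ge a-a_0+\mu e^{-a_0}\ge\mu+a-2a_0 .
\]
Comparison with \eqref{up} gives $a\le2a_0/c$.
\end{proof}

\begin{proof}[Proof of the theorem]
By Proposition \ref{giant} and \eqref{A},
\[
\sum_{E\in I_k}\nu_\infty(\{E\})\le Ckw_k^2e^{-k^b}.
\]
Since $b<\beta$ is arbitrary, the factor $Ck$ can be removed. This is the upper bound in (c). Together with $\nu_{\rm f}(\{E\})\le A(E)$, it also gives the upper bound in (b).

For the lower bounds take $n=\lceil\log k/\log(\alpha/e\eta)\rceil$, so that $\alpha^n$ and $k(e\eta)^n$ are both $O(k^\gamma)$. Let $j\in\{k-1,k\}$. By \eqref{size}, the probability that the root of $T$ has $j$ subtrees, each with at most $n$ sites, is at least $w_ke^{-Ck^\gamma}$. Such a tree is determined by the number of subtrees of each shape, so there are at most $(k+1)^{C\alpha^n}$ of them. One of them, $t^{(j)}$, satisfies
\begin{equation}\label{mode}
\PP(T=t^{(j)})\ge w_k\exp(-Ck^\gamma\log k).
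\end{equation}
The Laplacian of $t^{(k)}$ is simple, with its hub at the root. By Lemma \ref{hub}(i), its top eigenvalue lies in $I_k$ and has $\nu$-weight at least $\frac12\PP(T=t^{(k)})$. This completes (b).

For $t=t^{(k-1)}$ the matrix $H_t$ is simple. Let $\psi$ be its normalized top eigenvector, with eigenvalue $E\in I_k$. Consider the event that $T$ consists of $t$ with one more child attached to the root, and that this child carries exactly a second copy of $t$ and one infinite tree. Its probability is $q^3e^{-q}(1-\rho)\PP(T=t)^2$. On this event, the function equal to $\psi$ on the first copy, to $-\psi$ on the second and to zero elsewhere is an eigenfunction of $L_T$. Hence $\sigma_o(\{E\})\ge1/4$, and \eqref{mode} completes (c).

For (a), mass transport shows that $\nu_{\rm f}$ is the expectation, on $|T|<\infty$, of the eigenvalue counting measure of $L_T$ divided by $|T|$. Crowded trees contribute at most $k^{-1.04k}$. A simple tree has one hub and one eigenvalue in $I_k$. By mass transport again, the simple trees contribute
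\[
\PP(L_T\text{ is simple with hub }o)=w_k\,\pi(t\text{ is light})^k .
\]
This equals $(1+o(1))w_k$, because under $\pi$ the expected number of sites with more than $k/10-1$ children is $o(1/k)$. The atoms of $\nu_\infty$ are negligible by (c).

For (d), equation \eqref{rec} gives $g_t(k+1)\ge1/k$ for light $t$, with equality only for the one-site tree. By \eqref{secular}, the only simple Laplacian with eigenvalue $k+1$ is that of the star. It contributes $p_ke^{-qk}$, and crowded trees are again negligible. Finally, $\det H_t=1$ by the matrix-tree theorem, so $H_t$ has no integer eigenvalue larger than $1$, as observed in \cite{GMS}. Hence $a_0=0$ at $E=k+1$, and the proof of Proposition \ref{giant} gives $\nu_\infty(\{k+1\})=0$.
\end{proof}

To compare these weights with the whole peak, condition on the root having $k$ children and take $\phi=\delta_o-k^{-1}\sum_{u\sim o}\delta_u$. Then $\|\phi-\delta_o\|^2=1/k$ and $\EE\|(L_T-k-1)\phi\|^2=(q^2+2q)/k$. It follows that $\nu(I_k)\ge(1-O(1/k))p_k$. So the atoms make up at most a fraction $(1+o(1))\rho^k$ of the $k$th peak. Even this small part is far from the single atom of \cite{BM}: by (b), for $b<\beta$, any $\exp(k^b)$ atoms in $I_k$ have total weight $o(w_k)$.

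The lower bounds limit how far a formula like that of \cite{Fortin} can be refined. An approximation without atoms differs from $\nu$ on $I_k$ by at least $(1-o(1))w_k$ in total variation. A continuous approximation of the integrated density of states has a uniform error on $I_k$ of at least half the largest jump, that is, at least $w_k\exp(-k^{\gamma+o(1)})$. If the finite clusters are discarded, an error of at least $w_k^2\exp(-k^{\gamma+o(1)})$ remains.

Our bounds show that the stretching exponent must depend on $q$, but they do not show that it converges as $k\to\infty$. The constant $\gamma$ counts isomorphism classes of trees and ignores identities between their Green functions. The constant $\beta$ loses a square root, since Lemma \ref{escape} extracts only about $M$ independent values from $M^2$ trees, and it uses only special families of trees. Closing this gap remains open.

\end{document}
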